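# Performance analysis of expected error reduction: myopic active learning and statistical queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected error reduction (EER) is the active learning rule that requests the label which most reduces the expected prediction loss. With the logarithmic score it is also known as expected predictive information gain. We bound the number of noiseless labels that it needs to reach error $\varepsilon$, for arbitrary priors and data distributions. For linear classifiers in $\mathbb R^d$, the logarithmic score needs $O(d^3\varepsilon^{-1}\log(1/\varepsilon))$ labels, which is optimal in $\varepsilon$ up to the logarithm. The worst case for the Brier score has order $\varepsilon^{-2}$ in each fixed dimension $d\ge18$. Over classes of VC dimension $d$, where $O(d/\varepsilon)$ random labels suffice, the worst case is $(\Theta(1)/\varepsilon)^d$ for the Brier score, and the exponent lies between $d-1$ and $d$ for the logarithmic score. For an arbitrary class, when the pool may contain outliers of negligible mass, the worst-case label complexity of EER is polynomially equivalent to the statistical query complexity, up to factors polynomial in $1/\varepsilon$ and in the logarithm of the domain size.

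**keywords** active learning; expected error reduction; predictive information gain; greedy algorithm; statistical queries; VC dimension

## 1 Introduction and motivation

**Background.** A Bayesian learner who pays for labels can compute, for each candidate point, the prediction loss that it expects after seeing the label, and then query the best candidate. This principle goes back to MacKay (1992), Cohn et al. (1996) and Roy and McCallum (2001), and underlies the criterion of Bickford Smith et al. (2023).

Consistency has been proved for finite models (Tan et al., 2021) and for Gaussian processes (Bect et al., 2019); the latter paper leaves convergence rates open. Mussmann (2026) points to the lack of test-loss guarantees for myopic rules and obtains one for linear regression. For a general class of classifiers, two basic questions have, to our knowledge, remained unanswered. How many labels does the rule need? Which property of the class decides whether it keeps up with random sampling?

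**Claims and overview.** We answer both questions for noiseless binary labels. The relevant property is learnability from statistical queries (SQ). If a class has polynomial SQ complexity, EER has polynomial label complexity under every prior. If it does not, some prior and some outliers force EER to use a superpolynomial number of labels, although the outliers change neither the VC dimension nor the SQ complexity. Thus a notion that usually signals a computational obstacle governs here the number of labels, even when all computations are exact.

We obtain sharper results in two cases. For linear classifiers we determine the worst-case exponent of $1/\varepsilon$ without any margin or distributional assumption: it is $1$ for the logarithmic score and $2$ for the Brier score. For VC classes we determine it exactly for the Brier score, and within one for the logarithmic score.

**Paper organisation.** Section 2 defines the methods and summarises the bounds. Linear classifiers, VC classes and arbitrary classes are treated in Sections 3, 4 and 5. Section 6 covers random candidate sets, Section 7 gives two examples and Section 8 lists what remains open. Elementary inequalities are collected in Appendix A and the proofs in Appendix B.

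## 2 Expected error reduction and statistical queries

### 2.1 Bayesian active learning

Let $\mathcal X$ be a finite pool, $\mu$ a probability measure on $\mathcal X$ and $\mathcal C\subset\{0,1\}^{\mathcal X}$ a class of concepts. A target $h$ is drawn from a known prior $\pi_0$ on $\mathcal C$. Querying $x$ reveals $h(x)$, and $\pi_n$ denotes the posterior after $n$ queries.

For a distribution $\pi$ on $\mathcal C$ we write
$$p(x)=\pi\{h(x)=1\},\qquad m=\min\{p,1-p\},\qquad v=p(1-p).$$
We denote by $\Gamma(x,z)$ the covariance of $h(x)$ and $h(z)$, and by $I(x,z)$ their mutual information. The Bayes classifier has expected error $R(\pi)=\int m\,d\mu$. By concavity, $r_n=\mathsf E\,R(\pi_n)$ is nonincreasing in $n$.

For comparison, suppose that $\mathcal C$ has VC dimension $d$ and that the queries are drawn independently from $\mu$. Then $r_n=O(d/n)$, because the Bayes classifier is on average no worse than the predictor of Haussler et al. (1994).

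### 2.2 Greedy reduction of the expected loss

For a concave function $\phi$, define the uncertainty $U_\phi(\pi)=\int\phi(p)\,d\mu$ and the gain
$$G_\phi(\pi,x)=U_\phi(\pi)-\mathsf E\,U_\phi\big(\pi(\cdot\mid h(x))\big).$$
EER selects $x_{n+1}\in\operatorname{Arg\,max}_x G_\phi(\pi_n,x)$. Its *label complexity* is $n_\phi(\varepsilon)=\min\{n:r_n\le\varepsilon\}$, for $0<\varepsilon<1/2$. Ties are broken by an arbitrary deterministic rule, and all our bounds hold for every such rule. We consider two scores.

**(i) The Brier score.** For $\phi_{\mathsf B}(p)=p(1-p)$,
$$G_{\mathsf B}(\pi,x)=\frac1{v(x)}\int\Gamma(x,z)^2\,d\mu(z),\tag{1}$$
with $0/0=0$. The uncertainty $U_{\mathsf B}$ is the integrated Bernoulli variance considered by Bect et al. (2019).

**(ii) The logarithmic score.** For $\phi_{\mathsf L}(p)=-p\log p-(1-p)\log(1-p)$,
$$G_{\mathsf L}(\pi,x)=\int I(x,z)\,d\mu(z).\tag{2}$$
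This is the Bayesian form of the log-loss rule of Roy and McCallum (2001), and the expected predictive information gain of Bickford Smith et al. (2023).

We leave aside $\phi(p)=\min\{p,1-p\}$, for which the rule can stall (Zhao et al., 2021). The guarantee of Dasgupta (2004) concerns a different greedy rule, which splits the posterior mass as evenly as possible and ignores $\mu$.

### 2.3 Statistical queries

A statistical query (Kearns, 1998) is a function $\psi:\mathcal X\times\{0,1\}\to[-1,1]$. An answer with tolerance $\tau$ is any number within $\tau$ of $\int\psi(x,h(x))\,d\mu(x)$.

The *SQ complexity* $Q(\varepsilon)$ is the least integer $Q\ge1$ for which some deterministic algorithm, knowing $\mathcal C$ and $\mu$, makes at most $Q$ queries of tolerance $1/Q$ and returns $f$ with $\mu\{f\ne h\}\le\varepsilon$. It must succeed for every $h\in\mathcal C$ and all admissible answers. Running time is not restricted.

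### 2.4 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$, and $[k]=\{1,\dots,k\}$. The mean gain is $\overline G_\phi(\pi)=\int G_\phi(\pi,x)\,d\mu(x)$. We set $\Lambda_{\mathsf B}=1$ and $\Lambda_{\mathsf L}=\log(e/\varepsilon)$.

Our lower bounds use outliers of a simple kind. For each $h\in\mathcal C$, add to the pool a point $o_h$ of $\mu$-mass zero, called a *probe*, and extend every concept by zero on all probes. Add also a *marked copy* $h^*$, which agrees with $h$ except that $h^*(o_h)=1$. We denote the enlarged class by $\mathcal C^+$.

The classes $\mathcal C$ and $\mathcal C^+$ have the same SQ complexity. They also have the same VC dimension when that of $\mathcal C$ is positive: only one concept equals $1$ at a given probe, so a shattered set containing a probe is a singleton.

**Table 1.** Worst-case label complexity; $c$ and $C$ are absolute constants.

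| Class | Score | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|
| Linear in $\mathbb R^d$, $d\ge18$ | logarithmic | $c/\varepsilon$ | $36d^3\Lambda_{\mathsf L}/\varepsilon$ | 1, 2 |
| | Brier | $c/\varepsilon^2$ | $6d^3/\varepsilon^2$ | 1, 2 |
| VC dimension $d$ | logarithmic | $(c/\varepsilon)^{d-1}$ | $(C/\varepsilon)^d\Lambda_{\mathsf L}$ | 3, 4 |
| | Brier | $(c/\varepsilon)^d$ | $(C/\varepsilon)^d$ | 3, 4 |
| $\mathcal C^+$, any $\mathcal C$ and $\mu$ | both | $\dfrac{c\,\varepsilon\,Q(64\varepsilon)^{1/16}}{\log(8\lvert\mathcal X\rvert)}-1$ | $\dfrac{100\,Q(\varepsilon/4)^6}{\varepsilon^5}$ | 5 |

## 3 Performance analysis for linear classifiers

We call $\mathcal C$ *linear in $\mathbb R^d$* if the pool can be represented in $\mathbb R^d$ so that each concept is $x\mapsto\mathbf 1\{w^\top x>0\}$, with $w^\top x\neq0$ on the pool. Since the pool is finite, this includes all affine halfspaces of $\mathbb R^{d-1}$.

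### 3.1 Upper bounds

By (1) and (2), the gains are small when the labels are close to pairwise independent. The first theorem limits how close they can be under any distribution on linear classifiers. All proofs are in Appendix B.

**Theorem 1.** *Let $\mathcal C$ be linear in $\mathbb R^d$. For every $\mu$ and every distribution $\pi$ on $\mathcal C$,*
$$\overline G_{\mathsf L}(\pi)\ge\frac{R(\pi)^2}{6d^3},\qquad \overline G_{\mathsf B}(\pi)\ge\frac{R(\pi)^3}{d^3}.\tag{3}$$
*Consequently, for every prior,*
$$n_{\mathsf L}(\varepsilon)\le\frac{36\,d^3}{\varepsilon}\log\frac e\varepsilon,\qquad n_{\mathsf B}(\varepsilon)\le\frac{6\,d^3}{\varepsilon^2}.$$

The proof applies the isotropic rescaling of Forster (2002) to the data distribution weighted by the current uncertainty $m$. The rescaling is used only in the analysis.

**Remark 1.** Comparing the best step with an average of steps, and then solving a recurrence, is a standard scheme in greedy approximation. See Clarkson (2010), and Pronzato (2021) for its application to sequential Bayesian quadrature. The use of pairwise dependence to measure the effect of conditioning is familiar from correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012). The new ingredient is (3), which ties this dependence to the prediction error.

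### 3.2 Lower bounds

Both exponents of $1/\varepsilon$ are sharp.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$.*

*(i) For some class linear in $\mathbb R^3$, some $\mu$ and some prior, every query rule needs at least $c/\varepsilon$ labels.*

*(ii) For some class linear in $\mathbb R^{18}$, some $\mu$ and some prior, $n_{\mathsf B}(\varepsilon)\ge c/\varepsilon^2$.*

Part (i) is the known example of singletons (Dasgupta, 2004) and is included for comparison. Part (ii) shows that the choice of score matters. In fixed dimension, the logarithmic score attains the worst-case rate of random sampling up to a logarithm, whereas the Brier score can need quadratically more labels.

## 4 Performance analysis for VC classes

Finite VC dimension gives a rate that does not depend on the prior or on the size of the pool.

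**Theorem 3.** *If $\mathcal C$ has VC dimension at most $d\ge1$, then for both scores, every $\mu$ and every prior,*
$$n_\phi(\varepsilon)\le 6(d+1)(8e)^{d+1}\,\Lambda_\phi\,\varepsilon^{-d}.$$

This is roughly the cost of testing the elements of an $\varepsilon$-cover one at a time. EER can be made to do just that.

**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $d\ge1$ and $\varepsilon\le\varepsilon_0$, each of the inequalities*
$$n_{\mathsf B}(\varepsilon)\ge(c/\varepsilon)^d,\qquad n_{\mathsf L}(\varepsilon)\ge(c/\varepsilon)^{d-1}$$
*holds for some class of VC dimension at most $d$, some $\mu$ and some prior.*

The concepts are graphs of affine functions over a finite field. Their labels are almost pairwise independent, so an ordinary query improves the prediction at little more than the queried point. A probe has a small chance of identifying the target outright, and this is enough for EER to prefer it.

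**Remark 2.** Golovin et al. (2010) also use tests that rule out one alternative at a time to mislead myopic policies, in the problem of identifying a hidden equivalence class. Here the loss concerns the labels themselves, every test point can be queried, and the competing strategy is plain random sampling.

**Remark 3.** The probes need not have mass exactly zero. Only finitely many posteriors can occur, and the gains are continuous in $\mu$. If a sufficiently small mass is moved to the probes, every maximiser of the new gain therefore maximises the old one. Our constructions give $r_n>\varepsilon$ for all tie-breaking rules, so the lower bounds persist.

## 5 Performance analysis for an arbitrary class

The contrast between Sections 3 and 4 is an instance of a general equivalence. Let $\ell=\lceil\log_2(8|\mathcal X|)\rceil$, where $\mathcal X$ is the pool before the probes are added.

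**Theorem 5.** *Let $\mathcal C$ and $\mu$ be arbitrary, and let $0<\varepsilon<1/64$.*

*(i) For every prior on $\mathcal C$ or on $\mathcal C^+$, and for both scores,*
$$n_\phi(\varepsilon)\le100\,\varepsilon^{-5}\,Q(\varepsilon/4)^6.$$

*(ii) There is a prior on $\mathcal C^+$ such that, for both scores,*
$$n_\phi(\varepsilon)\ge\frac{\varepsilon}{4\ell}\,Q(64\varepsilon)^{1/16}-1.$$

Consider in particular a sequence of problems with $\mathcal X\subset\{0,1\}^D$. EER uses $\mathrm{poly}(D,1/\varepsilon)$ labels under all priors on $\mathcal C^+$ if and only if $\mathcal C$ has SQ complexity $\mathrm{poly}(D,1/\varepsilon)$. We have not optimised the exponents.

Part (ii) rests on the following lemma, which turns any distribution with large risk and small covariance operator into a difficult prior.

**Lemma 1.** *Let $M\ge2$ be an integer and $\eta>0$. Suppose that a distribution $\pi^0$ on $\mathcal C$ satisfies $R(\pi^0)\ge\eta$ and*
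$$\operatorname{var}_{\pi^0}\langle h,g\rangle\le2^{-36}(\eta/M)^8\,\|g\|^2\quad\text{for all }g.\tag{4}$$
*Then there is a prior on $\mathcal C^+$ for which both versions of EER have $r_n\ge\eta/4$ at $n=\lfloor M/\ell\rfloor$.*

**Remark 4.** The link between SQ complexity and nearly orthogonal families is due to Blum et al. (1994) for weak learning, and to Simon (2007), Szörényi (2009) and Feldman (2012) for strong learning. The two steps in the proof of Theorem 5 that involve an SQ algorithm adapt the arguments of Szörényi; they are written out for completeness. Our contribution is the connection with EER. It is distinct from the model of Balcan and Feldman (2013), in which the active learner is itself built from statistical queries.

**Remark 5.** Part (ii) would be false with $\mathcal C$ in place of $\mathcal C^+$ and the natural prior. For the uniform prior on all parities of $D$ bits, each informative query halves the set of consistent concepts, so $D$ labels suffice. Theorem 5 describes the guarantees that survive a change of prior and the addition of outliers.

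## 6 Random candidate sets

In practice the gain is often maximised over a small random subset of the pool. Suppose that, at each iteration, this subset contains a point drawn from $\mu$ independently of the target and of the past. The conditional expectation of the selected gain is then at least $\overline G_\phi(\pi_n)$.

The proofs of Theorems 1 and 5-(i) use nothing more, so these bounds are unchanged. The bound of Theorem 3 holds with an extra factor $1/\varepsilon$, as shown at the end of its proof.

## 7 Examples

For some familiar classes, the marked copies already belong to the class.

Let $\mu$ be uniform on $\{0,1\}^D$, and let $\pi^0$ be uniform on $N\ge2$ parities $h_S(x)=\sum_{i\in S}x_i\bmod2$. The functions $2h_S-1$ are orthonormal. Hence $\operatorname{var}\langle h,g\rangle\le\|g\|^2/(4N)$ and $R(\pi^0)\ge U_{\mathsf B}(\pi^0)\ge1/8$. For large $N$, Lemma 1 applies with $M=\lfloor N^{1/8}/256\rfloor$ and gives, for both scores,
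$$n_\phi(1/64)=\Omega(N^{1/8}/D).\tag{5}$$
The prior is supported on at most $2N$ concepts, so $O(\log N)$ random labels suffice.

In both examples we add a flag bit, and represent an ordinary point by $(0,x)$ and the probe of $h_S$ by $(1,\mathbf 1_S)$.

### 7.1 Example 1: decision trees

Take all sets $S$ of size $k=\lfloor\log_2D\rfloor$. When the flag equals $1$, let the unmarked concept return $0$ and the marked one return $\prod_{i\in S}x_i$. Both are decision trees of depth at most $k+1$. By (5), EER can need $D^{\Omega(\log D)}$ labels for trees with $O(D)$ leaves, on an instance where $O(\log^2D)$ random labels suffice.

### 7.2 Example 2: networks with one hidden layer

Take all sets $S$. A parity is an alternating sum of the $D$ threshold units $\mathbf 1\{\sum_{i\in S}x_i\ge j\}$, and a large negative weight on the flag switches these units off. One further unit recognises $(1,\mathbf 1_S)$. EER can therefore need $2^{\Omega(D)}$ labels for threshold networks with $D+1$ hidden units, on an instance where $O(D)$ random labels suffice.

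## 8 Conclusions

Up to polynomial relations, the worst-case label complexity of EER in the presence of outliers is the SQ complexity of the class. With the logarithmic score, the rule is nearly minimax optimal in $\varepsilon$ for linear classifiers. For richer classes it can be exponentially worse than random sampling, even with the correct prior and exact inference.

Some gaps remain. We have not determined the exact exponent for the logarithmic score on VC classes, nor the best power of $d$ in Theorem 1. Noisy labels, batch selection and longer look-ahead are outside the scope of our results.

## Appendix A: expressions and bounds for the gains

Since $m/2\le v\le m$ and $\phi_{\mathsf L}(p)\le m\log(e/m)$, Jensen's inequality gives
$$R/2\le U_{\mathsf B}\le R,\qquad U_{\mathsf L}\le R\log(e/R).\tag{6}$$

Let $Y=h(x)$, let $p_Y$ be the mean of $h$ given $Y$, and let $\mathrm{kl}$ be the binary relative entropy. Then
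$$G_{\mathsf B}(\pi,x)=\mathsf E\|p_Y-p\|^2,\qquad I(x,z)=\mathsf E\,\mathrm{kl}(p_Y(z),p(z)).\tag{7}$$
Formula (1) follows from $p_Y-p=\Gamma(x,\cdot)\,(Y-p(x))/v(x)$.

For every $\rho\in(0,1)$ we have $\mathsf E\,\mathrm{kl}(p_Y,p)\le\mathsf E\,\mathrm{kl}(p_Y,\rho)$. Moreover, $2(a-b)^2\le\mathrm{kl}(a,b)\le(a-b)^2/[b(1-b)]$. Hence, for any function $\rho$ with values in $(0,1)$,
$$2G_{\mathsf B}(\pi,x)\le G_{\mathsf L}(\pi,x)\le\mathsf E\int\frac{(p_Y-\rho)^2}{\rho(1-\rho)}\,d\mu.\tag{8}$$

We also use the pointwise bounds
$$I(x,z)\le\frac{\Gamma(x,z)^2}{v(x)v(z)},\qquad|\Gamma(x,z)|\le I(x,z)+2\sqrt{I(x,z)\,m(x)\,m(z)}.\tag{9}$$
The first comes from the choice $\rho=p(z)$. For the second, let $a$ be the probability that both points carry their less likely labels, and let $b=m(x)m(z)$. Then $|\Gamma(x,z)|=|a-b|$. Relative entropy dominates the squared Hellinger distance, so $|\sqrt a-\sqrt b|\le\sqrt I$ and $|a-b|\le\sqrt I(\sqrt I+2\sqrt b)$.

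As an operator on $L^2(\mu)$, $\Gamma$ has trace $U_{\mathsf B}$ and squared Hilbert–Schmidt norm $\|\Gamma\|_{\rm HS}^2=\iint\Gamma^2\,d\mu\,d\mu$. Averaging (1) against $v\mu/U_{\mathsf B}$, and then against $\mu$, gives
$$\max_xG_{\mathsf B}(\pi,x)\ge\|\Gamma\|_{\rm HS}^2/U_{\mathsf B},\qquad\overline G_{\mathsf B}\ge4\|\Gamma\|_{\rm HS}^2.\tag{10}$$

Finally, keeping only the outcome $Y=1$ in (7) bounds the gain of a probe:
$$G_{\mathsf B}(\pi,o_h)\ge\pi(h^*)\,\|h-p\|^2,\qquad G_{\mathsf L}(\pi,o_h)\ge\pi(h^*)\int_{\{h=1\}}\log(1/p)\,d\mu.\tag{11}$$

## Appendix B: proofs

We start with two lemmas used for the upper bounds.

**Lemma 2.** *Let $K\ge1$ and $\gamma\ge2$. Suppose that, at every iteration $t$, the conditional expectation of the selected gain is at least $R(\pi_t)^\gamma/K$. Then $n_\phi(\varepsilon)\le6K\Lambda_\phi\,\varepsilon^{1-\gamma}$.*

*Proof.* By Jensen's inequality, iteration $t$ decreases $\mathsf E\,U_\phi$ by at least $r_t^\gamma/K$.

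Let $\varepsilon\le a<1/2$ and suppose that $r_t\le2a$. The function $s\log(e/s)$ is concave and increasing on $(0,1]$, so (6) gives $\mathsf E\,U_\phi(\pi_t)\le2a\Lambda_\phi$. If $r_{t+k}>a$, each of the $k$ intermediate iterations removes at least $a^\gamma/K$, and the remaining uncertainty is positive. Thus $k<2K\Lambda_\phi a^{1-\gamma}$.

Therefore at most $3K\Lambda_\phi a^{1-\gamma}$ iterations bring the error from $2a$ down to $a$. Since $r_0\le1/2$, it remains to sum over the values $a=2^j\varepsilon<1/2$. ∎

**Lemma 3.** *Let $\mathcal C$ be linear in $\mathbb R^d$, and let $\nu$ be a probability measure on $\mathcal X$. There are vectors $u(x)\in\mathbb R^d$ of Euclidean norm at most one, and unit vectors $w_h$, such that for all $x$ and $h$,*
$$(2h(x)-1)\,w_h^\top u(x)\ge0,\qquad\int|w_h^\top u|\,d\nu\ge\frac1d,\qquad\int uu^\top d\nu\preceq\frac{\mathbf I_d}d.$$

*Proof.* Forster (2002) proves the following. Let $y_1,\dots,y_N\in\mathbb R^d$, $N\ge d$, be such that any $d$ of them are linearly independent. Then there is an invertible matrix $A$ for which the unit vectors $\xi_i=Ay_i/|Ay_i|$ satisfy $N^{-1}\sum_i\xi_i\xi_i^\top=\mathbf I_d/d$.

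Suppose first that $\nu$ has rational weights, with common denominator $N\ge d$. Fix a normal vector for each concept. Replace each $x$ by $N\nu(x)$ nearby points, all in general position and with the same labels as $x$. Apply Forster's theorem, and let $w_h$ be the normalised image under $A^{-\top}$ of the normal vector of $h$.

Let $u(x)$ be the average of the $\xi_i$ that come from $x$, with $u(x)=0$ if there are none. For these indices, the numbers $w_h^\top\xi_i$ all have the sign of $2h(x)-1$. This gives the first property, and also
$$\int|w_h^\top u|\,d\nu=\frac1N\sum_i|w_h^\top\xi_i|\ge\frac1N\sum_i(w_h^\top\xi_i)^2=\frac1d.$$
The third property is Jensen's inequality. All the conditions are closed and the vectors range over a compact set, so a general $\nu$ follows by approximation. ∎

**Proof of Theorem 1.** Assume $R=R(\pi)>0$ and apply Lemma 3 to $\nu=m\mu/R$. Define
$$T_h=\int(h-p)\,u\,d\mu\in\mathbb R^d.$$
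We have $(2h-1)(h-p)=|h-p|\ge m$, so
$$|T_h|\ge w_h^\top T_h\ge\int m\,|w_h^\top u|\,d\mu\ge R/d.$$
Squaring and averaging over $h\sim\pi$ yields
$$\frac{R^2}{d^2}\le\iint\Gamma(x,z)\,u(x)^\top u(z)\,d\mu(x)\,d\mu(z).\tag{12}$$
Lemma 3 also gives, for every $z$,
$$\int m(x)\,[u(x)^\top u(z)]^2\,d\mu(x)\le R/d.\tag{13}$$

For the Brier score, apply the Cauchy–Schwarz inequality to (12) with weight $v(x)\le m(x)$. By (1) and (13), $R^2/d^2\le(\overline G_{\mathsf B}\,R/d)^{1/2}$. This is the second bound in (3).

For the logarithmic score, insert the second bound of (9) in (12). By $|u(x)^\top u(z)|\le1$, the Cauchy–Schwarz inequality and (13),
$$\frac{R^2}{d^2}\le\overline G_{\mathsf L}+2R\sqrt{\overline G_{\mathsf L}/d}.$$
If $\overline G_{\mathsf L}<R^2/(6d^3)$, the right-hand side is less than $(1/6+2/\sqrt6)R^2/d^2<R^2/d^2$, a contradiction. This proves (3), and Lemma 2 gives the label complexities. ∎

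**Proof of Theorem 2.**

(i) The scalar product of $(1,i,i^2)$ and $(\frac12-j^2,2j,-1)$ is $\frac12-(i-j)^2$. Hence the singletons of $[N]$ form a linear class in $\mathbb R^3$. Take $\mu$ and the prior uniform, with $N=\lfloor1/(4\varepsilon)\rfloor\ge4$. After $n\le N/2$ queries, all answers are zero with probability at least $1/2$, and then $R=1/N$. Thus $r_n\ge1/(2N)>\varepsilon$.

The same vectors show that $\mathcal C^+$ is linear in $\mathbb R^{d+3}$ when $\mathcal C$ is linear in $\mathbb R^d$. Represent an ordinary point by $(x,0,0,0)$ and the $i$-th probe by $(0,1,i,i^2)$. Append $(-1,0,0)$ to the normal vector of an unmarked concept, and $(\frac12-j^2,2j,-1)$ to that of the $j$-th marked copy.

(ii) *The class.* We use a grid of the type familiar in incidence geometry (Elekes, 2002). Let $K=2000$, let $k$ be a multiple of $K$, and put $L=3k^2$. Take $\mu$ uniform on $\mathcal X=[k]^3\times[4L]$. Let $\mathcal C$ consist of the $N=3Lk^3$ graphs
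$$h_{a,b}(s,y)=\mathbf 1\{y=a^\top s+b\},\qquad a\in[k]^3,\ b\in[3L].$$
Each has measure $\kappa=1/(4L)$. The label is given by the sign of $\frac12-(y-a^\top s-b)^2$, a quadratic polynomial in four variables. Hence $\mathcal C$ is linear in $\mathbb R^{15}$ and $\mathcal C^+$ is linear in $\mathbb R^{18}$.

*Intersections.* For $u\in\mathbb Z^3$ with $0<|u|_\infty\le k$, put $t(u)=|u|_\infty/\gcd(u)$ and $\beta(u)=4/(k\,t(u))$. Put also $\beta(0)=1$. We claim that an equation $u^\top s=\text{const}$ holds for at most a fraction $\beta(u)$ of $s\in[k]^3$.

To see this, assume that $u$ is primitive with $|u_3|=t=t(u)$. The map $(s_1,s_2)\mapsto u_1s_1+u_2s_2\bmod t$ is onto, so it takes each value $t$ times on a $t\times t$ square. At most $(2k/t)^2$ such squares cover $[k]^2$, and $s_3$ is determined by $(s_1,s_2)$. There are thus at most $4k^2/t$ solutions, as claimed.

It follows that two graphs with slopes $a$ and $a'$ intersect in measure at most $\kappa\beta(a-a')$. There are at most $26t^2$ primitive vectors of sup-norm $t$, each with at most $k/t$ positive multiples in range. Therefore
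$$\sum_{0<|u|_\infty\le k}\beta(u)\le\sum_{t=1}^k26t^2\cdot\frac kt\cdot\frac4{kt}=104k.\tag{14}$$
Let $\sigma=k^2/K^2$. Averaging over subsets of $[k]^3$ of size $\sigma$, we find one, $S$, with
$$\sum_{a,a'\in S}\beta(a-a')\le\sigma+104\sigma^2/k^2\le2\sigma.\tag{15}$$

*The prior.* Give weight $1$ to each unmarked concept. Give weight $Kk$ to each of the $M=\sigma L$ marked copies with $a\in S$ and $L<b\le2L$. Normalise these weights.

Consider any posterior obtained by deleting some marked copies, and let $Z$ be the remaining total weight. Then $N\le Z\le2N=2kL^2$. The graphs through a given point have total weight at most $k^3+Kk\sigma\le2k^3$. Hence $p\le2/(3L)$ on $\mathcal X$, and $R=\int p\,d\mu=\kappa$. By (11), a probe whose marked copy remains has gain at least
$$\frac{Kk}Z\cdot\frac\kappa4=\frac{500\,k\kappa}Z.\tag{16}$$

*Ordinary queries.* Fix $x\in\mathcal X$, and let $j$ be the number of unmarked graphs through it. If $x=(s,y)$ lies on a marked graph of positive weight, then $L<y\le3L$. Every slope then has an admissible intercept, so $j=k^3$. In particular the gain is zero if $j=0$, and we assume $j\ge1$.

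Let $F_0$ and $F_1$ be the weighted sums of the unmarked and of the remaining marked concepts through $x$. Each slope occurs at most once in each sum. By (14) and (15),
$$\|F_0\|^2\le105\,k\kappa j,\qquad\|F_1\|^2\le2\sigma K^2k^2\kappa\,\mathbf 1\{j=k^3\}\le2k\kappa j.$$
Now $\Gamma(x,\cdot)=(F_0+F_1)/Z-p(x)\,p$ is a difference of nonnegative functions. Since $v(x)\ge p(x)/2$ and $Zp(x)\ge j$, formula (1) gives
$$G_{\mathsf B}(\pi,x)\le\frac{2\|F_0+F_1\|^2}{Zj}+2p(x)\|p\|^2\le\frac{428\,k\kappa}Z+\frac\kappa{L^2}\le\frac{430\,k\kappa}Z.$$

This is less than (16). When the target is unmarked, which has probability at least $1/2$, the first $M$ queries are therefore probes. Thus $r_M\ge\kappa/2=1/(24k^2)$, with $M=3k^4/K^2$. It remains to take for $k$ the largest multiple of $K$ with $24k^2<1/\varepsilon$. ∎

**Proof of Theorem 3.** Haussler (1995) proves that, in a class of VC dimension at most $d$, any family with pairwise disagreement probabilities at least $\delta\in(0,1]$ has at most $e(d+1)(2e/\delta)^d$ members.

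Let $U=U_{\mathsf B}(\pi)>0$ and take a maximal such family for $\delta=U/2$. Let $N$ be its size and $P$ the orthogonal projection onto its span. Every concept is within squared distance $\delta$ of this span, so
$$U-\operatorname{tr}(P\Gamma)=\mathsf E\|(\mathrm{Id}-P)(h-p)\|^2\le\mathsf E\|(\mathrm{Id}-P)h\|^2\le U/2.$$
As $\operatorname{tr}(P\Gamma)\le\sqrt N\,\|\Gamma\|_{\rm HS}$, we obtain $\|\Gamma\|_{\rm HS}^2\ge U^2/(4N)$. By (10) and (6),
$$\max_xG_{\mathsf B}(\pi,x)\ge\frac U{4N}\ge\frac{R(\pi)^{d+1}}{(d+1)(8e)^{d+1}}.$$
By (8) the same bound holds for $G_{\mathsf L}$, and Lemma 2 applies with $\gamma=d+1$.

For random candidate sets, the second bound of (10) gives $\overline G_{\mathsf B}\ge U^2/N$. Lemma 2 then applies with the same $K$ and with $\gamma=d+2$. ∎

**Proof of Theorem 4.** Singletons have VC dimension one. The proof of Theorem 2-(i) thus covers $d=1$ for the Brier score and $d\le2$ for the logarithmic score. We treat the other cases, with $\varepsilon\le2^{-22}$.

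*The class.* Let $q$ be a power of two with $1/(16\varepsilon)<q\le1/(8\varepsilon)$, and put $N=q^d$. Take $\mu$ uniform on $\mathcal X=\mathbb F_q^{d-1}\times\mathbb F_q$. Let $\mathcal C$ consist of the $N$ graphs $h_{a,b}(s,y)=\mathbf 1\{y=a^\top s+b\}$.

Among $d+1$ points of one graph, some vector $(s,1)$ is a linear combination of the others. Every graph through the other $d$ points then contains that point too. Hence $\mathcal C$ and $\mathcal C^+$ have VC dimension at most $d$.

Write $u_h=h-1/q$. The Gram matrix of the $u_h$ is block diagonal, with one block $q^{-1}\mathbf I-q^{-2}\mathbf 1\mathbf 1^\top$ for each slope. Therefore
$$\Big\|\sum_hc_hu_h\Big\|^2\le\frac1q\sum_hc_h^2.\tag{17}$$
Let $\Gamma^0$ be the covariance under the uniform distribution on $\mathcal C$. For $z\ne x$, $\Gamma^0(x,z)$ equals $-1/q^2$ if the two points have the same first component $s$, and zero otherwise.

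*The prior.* Set $M=2^{-16}N$ for the Brier score and $M=2^{-18}N/q$ for the logarithmic score. In both cases $M/q$ is an integer. Choose $E\subset\mathbb F_q^{d-1}$ of size $M/q$. Let $S$ be the set of the $M$ graphs with
$$(b-a_1^2,a_2,\dots,a_{d-1})\in E.$$
For a fixed element of $E$, passing through a given point is a monic quadratic equation in $a_1$. Each point thus lies on at most $2M/q$ graphs of $S$.

Give weight $1$ to each unmarked concept and weight $K=40$ to each $h^*$ with $h\in S$. Consider a posterior in which the remaining marked copies correspond to $T\subset S$. Its total weight $Z=N+K|T|$ lies in $[N,2N]$. On $\mathcal X$ we have
$$\frac1{2q}\le p\le\frac3q,\qquad v\ge\frac1{4q}.$$
By (11), for $h\in T$,
$$Nq\,G_{\mathsf B}(\pi,o_h)\ge5,\qquad Nq\,G_{\mathsf L}(\pi,o_h)\ge20\log(q/3).\tag{18}$$

*Ordinary queries.* Fix $x\in\mathcal X$. Since $\sum_{h\in\mathcal C}u_h=0$,
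$$\Gamma(x,\cdot)=\frac NZ\,\Gamma^0(x,\cdot)+\frac KZ\sum_{h\in T}(h(x)-p(x))\,u_h.$$
Here $\sum_{h\in T}(h(x)-p(x))^2\le2M/q+9M/q^2\le4M/q$. With (17), this gives
$$\int_{z\ne x}\Gamma(x,z)^2\,d\mu(z)\le\frac2{Nq^3}+\frac{8K^2M}{N^2q^2}.$$
The term $z=x$ contributes $\phi(p(x))/N$ to the gain. Using (1) for the Brier score, and the first bound of (9) for the logarithmic score, we obtain for the respective values of $M$
$$Nq\,G_{\mathsf B}(\pi,x)\le3+\frac8q+\frac{32K^2M}N<5,$$
$$Nq\,G_{\mathsf L}(\pi,x)\le3\log q+32+\frac{128K^2Mq}N\le3\log q+33<20\log(q/3).$$

By (18), the first $M$ queries are probes whenever the target is unmarked. This event has probability at least $1/2$, and on it $R(\pi_M)\ge1/(2q)$. Hence $r_M\ge1/(4q)>\varepsilon$, and $n_\phi(\varepsilon)>M$. Since $q>1/(16\varepsilon)$, both bounds follow. ∎

**Proof of Lemma 1.** Put
$$\theta=2^{-18}\eta^4M^{-4},\qquad w=2^{-10}\eta^2M^{-4}.$$
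Let $p^0$ be the mean of $\pi^0$, let $u_h=h-p^0$, and let $\rho$ be $p^0$ clipped to $[\theta,1-\theta]$. Define $\|u\|_*^2=\int u^2/[\rho(1-\rho)]\,d\mu$. Then
$$4\|u\|^2\le\|u\|_*^2\le\frac2\theta\|u\|^2,\qquad\|p^0-\rho\|_*^2\le2\theta,\qquad\mathsf E_{\pi^0}\|u_h\|_*^2\le1.\tag{19}$$
The constant in (4) is $\theta^2$. By the Cauchy–Schwarz inequality, for every $B\subset\mathcal C$,
$$\Big\|\int_Bu_h\,d\pi^0\Big\|^2\le\theta^2\,\pi^0(B).\tag{20}$$
As $\|u_h\|\ge R(\pi^0)\ge\eta$, it follows that $\pi^0(h)\le\theta^2/\eta^2$ for each $h$.

*The prior.* Draw $h_1,\dots,h_M$ independently from $\pi^0$, and consider three properties.

- (a) The $h_i$ are distinct.
- (b) $\sum_i\|u_{h_i}\|_*\le4M$.
- (c) For each $x\in\mathcal X$ and each label $y$ with $\pi^0\{h(x)=y\}\le1/M$, fewer than $\ell$ of the $h_i$ satisfy $h_i(x)=y$.

They fail with probabilities at most $M^2\theta^2/\eta^2\le2^{-36}$, $1/4$ and $2|\mathcal X|/\ell!\le1/2$, respectively. Fix a sample with all three properties, and take the prior proportional to
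$$\omega=\pi^0+w\sum_{i=1}^M\delta_{h_i^*}.$$
For $B\subset\mathcal C^+$ with $\omega(B)>0$, let $p_B$ be the conditional mean on $B$. By (19), (20) and (b),
$$\omega(B)\,\|p_B-p^0\|_*^2\le4\theta+\frac{32w^2M^2}{\omega(B)}.\tag{21}$$

*The likely path.* Follow the run in which each query receives its more probable answer. We show by induction that each of the first $n=\lfloor M/\ell\rfloor$ queries eliminates $\omega$-mass at most $M^{-2}$, and fewer than $\ell$ of the $h_i^*$.

Suppose that this holds for the first $t\le n$ queries. The remaining mass $Z$ then lies in $[1/2,2]$. By (19) and (21), the current mean $p$ satisfies
$$\|p-p^0\|^2\le2\theta+32w^2M^2\le\eta^2/4.$$
Hence $R(\pi_t)\ge\eta/2$.

If $t<n$, some $h_i^*$ remains. Since $\|h_i-p\|\ge R(\pi_t)$, inequalities (11) and (8) show that its probe has gain at least $w\eta^2/(4Z)$ for both scores. The selected query has at least this gain. It splits the remaining concepts into sets $B_0$ and $B_1$, the lighter of which has mass $\alpha>0$. By (8), (19) and (21), its gain is at most
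$$\sum_{j=0,1}\frac{\omega(B_j)}Z\,\|p_{B_j}-\rho\|_*^2\le\frac2Z\Big(8\theta+\frac{64w^2M^2}\alpha\Big)+4\theta\le\frac1Z\Big(24\theta+\frac{128w^2M^2}\alpha\Big).$$
As $24\theta\le w\eta^2/8$, comparing the two bounds gives $\alpha\le1024\,wM^2/\eta^2=M^{-2}$.

If the query is a probe, it eliminates one marked copy. Otherwise it is a point $x\in\mathcal X$, with a less probable label $y$. All concepts with $h(x)=y$ have now been eliminated, so $\pi^0\{h(x)=y\}\le(t+1)M^{-2}\le1/M$. By (c), fewer than $\ell$ of the $h_i^*$ are eliminated. This completes the induction.

The path of length $n$ has probability at least $1-1/M\ge1/2$ and ends with $R(\pi_n)\ge\eta/2$. Thus $r_n\ge\eta/4$. ∎

**Proof of Theorem 5.**

(i) Write $Q=Q(\varepsilon/4)$. Let $\pi$ satisfy $R(\pi)\ge\varepsilon/2$, and put $A=\iint|\Gamma|\,d\mu\,d\mu$. For every function $g$ we have $\operatorname{var}_\pi\langle h,g\rangle\le A\max|g|^2$.

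Run the SQ algorithm, answering each query by its mean under $\pi$, and stop it after $Q$ queries if necessary. This fixes the queries and an output $f$, chosen arbitrarily if the algorithm has returned none. The true value of a query is a constant plus $\langle h,g\rangle$ with $|g|\le2$. By Chebyshev's inequality, some answer is inadmissible with $\pi$-probability at most $4AQ^3$.

The error $\mu\{f\ne h\}$ has mean at least $R(\pi)\ge\varepsilon/2$ and variance at most $A$. It is therefore at most $\varepsilon/4$ with probability at most $16A/\varepsilon^2$.

Since the algorithm is correct, every $h$ falls in one of these two events. Thus $1\le A(4Q^3+16\varepsilon^{-2})$, and $A\ge\varepsilon^2/(20Q^3)$. By (8) and (10), for both scores,
$$\overline G_\phi(\pi)\ge4A^2\ge\frac{\varepsilon^4}{100\,Q^6}.$$
Because $R\le1/2$, the inequality $r_t>\varepsilon$ implies that $R(\pi_t)\ge\varepsilon/2$ with probability at least $\varepsilon$. Each such iteration decreases $\mathsf E\,U_\phi$ by at least $\varepsilon^5/(100Q^6)$. The initial uncertainty is less than one, which proves (i).

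(ii) Write $Q=Q(64\varepsilon)$ and $M=\lfloor\varepsilon Q^{1/16}/4\rfloor$. The claim is trivial if $M<2$. Otherwise put $J=\lceil2^{13}(M/\varepsilon)^8\rceil$ and $\tau=1/J$. Then $J^2<Q$ and $\tau\le16\varepsilon$.

Consider the following SQ algorithm. At step $t$, choose $h_t\in\mathcal C$ such that $|\mu\{h_i\ne h_t\}-s_i|\le\tau$ for all $i<t$; the target itself is an admissible choice. Query the error of $h_t$ and call the answer $s_t$. Return $h_t$ if $s_t\le64\varepsilon-\tau$.

With tolerance $1/J^2\le\tau$, any returned concept has error at most $64\varepsilon$. Since $Q>J^2$, some run makes $J^2$ queries without returning. Its answers lie in $(64\varepsilon-\tau,1+\tau]$, an interval of length at most one. Hence $J$ of them lie in an interval of length $\tau$. After renumbering, the corresponding concepts satisfy
$$\delta\le\|h_i-h_j\|^2\le\delta+3\tau,\qquad1\le i<j\le J,$$
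for some $\delta\in[32\varepsilon,1]$.

Let $\pi^0$ be uniform on these concepts. Then
$$R(\pi^0)\ge U_{\mathsf B}(\pi^0)\ge\tfrac12(1-1/J)\,\delta\ge8\varepsilon.$$
If $\sum_ic_i=0$ and $\sum_ic_i^2=1$, then
$$\Big\|\sum_ic_ih_i\Big\|^2=-\frac12\sum_{i,j}c_ic_j\|h_i-h_j\|^2\le\frac\delta2+\frac{3\tau J}2\le2.$$
Maximising over such coefficients, we get
$$\operatorname{var}_{\pi^0}\langle h,g\rangle=\frac1J\max_c\Big\langle\sum_ic_ih_i,g\Big\rangle^2\le\frac2J\|g\|^2\le2^{-36}(8\varepsilon/M)^8\|g\|^2.$$
Lemma 1 applies with $\eta=8\varepsilon$, and gives $r_n\ge2\varepsilon$ at $n=\lfloor M/\ell\rfloor$. Therefore
$$n_\phi(\varepsilon)\ge\lfloor M/\ell\rfloor+1\ge\frac{M+1}\ell\ge\frac{\varepsilon\,Q^{1/16}}{4\ell}.\qquad∎$$
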